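# Personalised Differential Privacy, One Row at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A system which keeps a privacy budget for each individual must cope with the fact that the budgets are themselves secret. The ProPer system of Ebadi, Sands and Schneider does so by silently withholding from a query the data of anyone who cannot pay for it. Their main theorem says that this provides personalised differential privacy. It is proved by an induction which maintains a probabilistic invariant between pairs of configurations.

This paper gives a short proof of that theorem, in the same setting: tables are finite, primitive queries satisfy pure differential privacy, and each individual is input at most once. The proof uses one deterministic lemma, which says that a step of the system treats each individual separately. The probabilities of two neighbouring traces are then compared by inserting one individual's rows into the queries, one row at a time. No composition theorem or other privacy result is used.

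**Keywords** differential privacy, provenance, individual privacy accounting

## 1. Introduction

Differential privacy [2] limits how much the presence of one record can change the probability of any result. Systems such as PINQ [9] enforce it for arbitrary client programs by charging each query to a budget. Ebadi, Sands and Schneider [4] refined this arrangement. In their system, ProPer, each individual $r$ has a budget $\mathscr E(r)$ of her own, and pays only for queries on rows derived from her.

**The Difficulty with Personal Budgets.** ProPer drops from a query the rows of those who cannot afford it, so the choice of rows depends on private data. The client meanwhile chooses its transformations, queries and privacy parameters in response to earlier answers, and new individuals keep arriving. One might fear that adding a single person changes who else is dropped, with effects that grow as the computation proceeds. The main theorem of [4, Theorem 5.2] says that adding or removing $r$ nevertheless changes the probability of a trace by a factor of at most $e^{\mathscr E(r)}$.

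**One Row at a Time.** Our proof starts from one run and replays its commands with $r$ added or removed. The rules act on each individual separately, so everybody else contributes the same rows to the same queries as before. The probabilities of the two runs are thus the same product, apart from the rows of $r$. Inserting one of these rows into an $\varepsilon$-differentially private query changes the product by a factor of at most $e^\varepsilon$, and $\varepsilon$ is exactly what $r$ paid for that row. Altogether she paid at most $\mathscr E(r)$.

The theorem is due to [4], and the idea of fixing the answers and comparing who takes part is familiar from privacy filters [5, 11, 12]. Our contribution is a direct proof for the whole ProPer semantics, in which one local observation handles provenance, arrivals and dropping together.

We recall the definition of privacy (§2) and the model (§3), and then give the complete proof (§4). We compare it with the original and with later filter arguments in §5, and conclude in §6.

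## 2. Differential Privacy

Let $\mathrm{Rec}$ be a set of records. A *table* is a finite multiset of records, and a *row* is one occurrence of a record in a table. We write $\uplus$ for additive union and $|X|$ for the number of rows of $X$. A *query* is a randomised function from tables to a discrete set $\mathrm{Val}$.

**Definition 2.1.** *A query $Q$ is $\varepsilon$-differentially private, for $\varepsilon\ge0$, if for all tables $X$, records $t$ and values $v$,*

$$e^{-\varepsilon}\Pr[Q(X)=v]\;\le\;\Pr[Q(X\uplus\{t\})=v]\;\le\;e^{\varepsilon}\Pr[Q(X)=v].$$

Such a query is written $Q_\varepsilon$. Personalised differential privacy [4] replaces the constant $\varepsilon$ by $\mathscr E(t)$, where $\mathscr E:\mathrm{Rec}\to\mathbb R_{\ge0}$. We fix an arbitrary $\mathscr E$ throughout.

## 3. The ProPer Model

This section restates the definitions of [4, §4].

### 3.1 Provenance Tables

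A *provenance table* is a finite multiset of pairs $(t,s)$, where $t\in\mathrm{Rec}$ and $s\in\mathrm{Rec}\cup\{\bot\}$. We call $s$ the *owner* of the row $t$. It is the individual from whom the row was derived, or $\bot$ if there is none.

For a provenance table $D$, the table $D[s]$ contains $t$ as many times as $D$ contains $(t,s)$. (In [4] it is written $D\bullet\{s\}$.) Provenance tables are built using $\uplus$ and three constructions:

- For a set $T$, $\mathsf{Id}(T)$ has one pair $(t,t)$ for each $t\in T$.
- For a table $T$, $\mathsf{Const}(T)$ has one pair $(t,\bot)$ for each row $t$ of $T$.
- $\hat F(D)$ is obtained from $D$ by replacing each occurrence of a pair $(u,s)$ with the pairs $(t,s)$, one for each row $t$ of $F(\{u\})$.

Here $F$ ranges over functions on tables which preserve $\uplus$.

### 3.2 The System Model

**Client Programs.** A client is a transition system whose labels are the *commands*

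$$\tau,\qquad tv:=\mathsf{input},\qquad tv:=tv',\qquad tv:=T,\qquad tv:=F(tv_1\uplus\dots\uplus tv_k),\qquad Q_\varepsilon(tv)?v.$$

Here $tv$ ranges over table variables. The last command stands for asking a query *and* receiving the answer $v$. Clients are deterministic. The transitions leaving a state consist either of a single non-query transition, or of one transition for each answer to a single query.

**Configurations.** A configuration $\mathbb C=\langle P,E,B\rangle$ consists of a client state $P$, a map $E$ from table variables to provenance tables, and a finite partial map $B$ from records to non-negative budgets. In the initial configuration $\mathbb C_0$, all tables are empty and so is $B$.

**Definition 3.1** (Operational Semantics). *A client transition from $P$ to $P'$ gives rise to steps $\langle P,E,B\rangle\xrightarrow{a}_p\langle P',E',B'\rangle$ according to its command. Unless stated otherwise, $a=\tau$, $p=1$, $E'=E$ and $B'=B$.*

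**[Silent]** For $\tau$, the defaults apply.

**[Input]** For $tv:=\mathsf{input}$, the label $a$ is any finite set $T$ of records with $T\cap\mathsf{dom}(B)=\emptyset$, and

$$E'=E[tv\mapsto\mathsf{Id}(T)],\qquad B'=B[s\mapsto\mathscr E(s)\mid s\in T].$$

**[Assign]** For the other three assignments, $E'=E[tv\mapsto D]$, where $D$ is respectively

$$E(tv'),\qquad \mathsf{Const}(T),\qquad \hat F\bigl(E(tv_1)\uplus\dots\uplus E(tv_k)\bigr).$$

**[Query]** For $Q_\varepsilon(tv)?v$, define the costs, the individuals who can pay, and the argument of the query by

$$C(s)=\varepsilon\cdot|E(tv)[s]|,\qquad A=\{s\in\mathsf{dom}(B)\mid B(s)\ge C(s)\},\qquad L=\biguplus_{s\in A\cup\{\bot\}}E(tv)[s].$$

Then $a=v$, $\;p=\Pr[Q_\varepsilon(L)=v]$, and $B'=B[s\mapsto B(s)-C(s)\mid s\in A]$.

### 3.3 Trace Semantics

A *trace* is a finite sequence of labels, and a *run* is a finite sequence of consecutive steps. The probability of a run is the product of the numbers $p$ on its steps. As in [4], steps with $p=0$ are allowed.

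Since the client is deterministic, a configuration and a label determine at most one step. So there is at most one run from $\mathbb C$ with a given trace $\sigma$. We write $\Pr(\mathbb C\overset{\sigma}{\Rightarrow})=p$ when this run exists and has probability $p$.

A trace is *admissible* for $\langle P,E,B\rangle$ if its input sets are disjoint from one another and from $\mathsf{dom}(B)$. Along a run, $\mathsf{dom}(B)$ grows by exactly the input sets. Admissibility is therefore just the side condition of [Input], required at every input. In particular, the trace of a run is admissible.

## 4. A Short Proof of $\mathscr E$-Differential Privacy

**Definition 4.1** ($r$-difference). *We write $\sigma\overset r\sim\sigma'$ if one of the two traces is obtained from the other by replacing one input set $T$, with $r\notin T$, by $T\cup\{r\}$.*

**Theorem 4.2** (Ebadi, Sands and Schneider). *Let $\mathbb C$ be any configuration of any client. Suppose that $\sigma\overset r\sim\sigma'$ and that $\sigma'$ is admissible for $\mathbb C$. If $\Pr(\mathbb C\overset{\sigma}{\Rightarrow})=p$, then $\Pr(\mathbb C\overset{\sigma'}{\Rightarrow})=q$ for some $q$ such that*

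$$p\le q\cdot e^{\mathscr E(r)}\qquad\text{and}\qquad q\le p\cdot e^{\mathscr E(r)}.$$

**Remark: Admissibility.** Disjointness of inputs is a convention of [4], made in its Definition 4.15 and used in Case 2.2.1 of its appendix, although the statement of its theorem does not repeat it. It cannot be omitted, since an inadmissible $\sigma'$ has no run and hence no $q$.

For the proof we look at the system from the point of view of a single owner.

**Definition 4.3** (Accounts). *The* account *of an owner $s$ in $\langle P,E,B\rangle$ consists of the tables $E_s(tv)=E(tv)[s]$, for all $tv$, together with the budget $B(s)$, which may be undefined. In a query on $tv$, the* contribution *of $s$ is $E_s(tv)$ if $s\in A\cup\{\bot\}$, and is empty otherwise.*

Thus the argument $L$ of a query is the union of all contributions.

**Lemma 4.4** (Locality). *Fix an owner $s$. Its account after a step, and its contribution if the step is a query, depend only on its account before the step, on the command, and (for an input) on whether $s$ is in the input set.*

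*Proof.* We read the effect on $s$ off the rules. A silent step changes nothing. An assignment sets $E_s(tv)$ as follows.

| Command | New value of $E_s(tv)$ |
|---|---|
| $tv:=\mathsf{input}$ | $\{s\}$ if $s$ is input, and $\emptyset$ otherwise |
| $tv:=tv'$ | $E_s(tv')$ |
| $tv:=T$ | $T$ if $s=\bot$, and $\emptyset$ otherwise |
| $tv:=F(tv_1\uplus\dots\uplus tv_k)$ | $\biguplus_u F(\{u\})$, over the rows $u$ of $E_s(tv_1)\uplus\dots\uplus E_s(tv_k)$ |

It leaves the budget alone, unless $s$ is input, when $B(s)$ becomes $\mathscr E(s)$.

A query changes no tables. If $B(s)$ is defined and at least $\varepsilon|E_s(tv)|$, then $s$ pays this amount and contributes $E_s(tv)$. Otherwise it pays nothing, and contributes $E_s(tv)$ if $s=\bot$ and nothing if $s\ne\bot$. □

*Proof of Theorem 4.2.* **Replay.** Take the run for $\sigma$, and perform the same client transitions from $\mathbb C$ using the input sets of $\sigma'$. The only rule with a side condition is [Input], and admissibility guarantees it. This gives a run with trace $\sigma'$. Call its probability $q$.

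The two runs have the same commands. In particular they have the same queries $Q_1,\dots,Q_m$, with the same parameters $\varepsilon_j$ and answers $v_j$. Applying Lemma 4.4 step by step, every owner $s\ne r$ has the same accounts, and makes the same contributions, in both runs. Let $L_j$ be the union of these common contributions to the $j$th query.

**Count.** Both traces are admissible, so $r$ has no budget in $\mathbb C$, is input exactly once in one run, and is never input in the other. In the latter run she contributes nothing. In the former, let $X_j$ be her contribution to the $j$th query. She pays $\varepsilon_j|X_j|$ for it, from a budget which is set once to $\mathscr E(r)$ and never becomes negative. Hence

$$\sum_j\varepsilon_j|X_j|\le\mathscr E(r).\tag{1}$$

**Insert.** The numbers $p$ and $q$ are, in some order,

$$\prod_j\Pr[Q_j(L_j)=v_j]\qquad\text{and}\qquad\prod_j\Pr[Q_j(L_j\uplus X_j)=v_j].$$

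Pass from the first product to the second by inserting the rows of the $X_j$ one at a time. By Definition 2.1, inserting a row of $X_j$ leaves the product between $e^{-\varepsilon_j}$ and $e^{\varepsilon_j}$ times its previous value. By (1), the second product therefore lies between $e^{-\mathscr E(r)}$ and $e^{\mathscr E(r)}$ times the first. □

The argument never divides by a probability, so runs of probability zero are covered. Adaptivity needs no separate treatment either, because the answers are part of the commands being replayed.

**Example 4.5.** Let $\mathscr E(r)=1$, and consider three queries, each with $\varepsilon=1/4$, on tables in which $r$ owns two, three and one rows. She pays $1/2$ for the first query, cannot afford the second, and returns to pay $1/4$ for the third. Three insertions lead from one product to the other. So they are within a factor $e^{3/4}$, whoever else was dropped along the way.

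## 5. Related Work

We consider three groups of work: the original proof, later arguments for individual budgets, and the proof ideas that we have borrowed.

**The Original Proof.** The only earlier proof we know for this semantics is that of [4]. It introduces relations on provenance tables, environments, budgets and configurations (Definitions 5.3 and 5.7 there). It shows that the first is preserved by unions and transformations (Propositions 5.5 and 5.6), using an algebra of multi-relations (Proposition 4.3). It then proves a strengthened theorem (Lemma 5.8) by an induction with nine terminal cases, which carries the relations and a probability bound together and appeals to group privacy.

Lemma 4.4 takes the place of the relations and their algebra. It concerns a single step and mentions neither probabilities nor $r$. The quantitative argument is then made just once, on the finished runs. It needs no case distinction on when $r$ arrives, whether she can pay, or which trace contains her.

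**Individual Privacy Filters.** The closest later arguments concern *privacy filters*. Rogers, Roth, Ullman and Vadhan [11] introduced these, and showed that adding up privacy parameters remains valid when the parameters are chosen adaptively.

Feldman and Zrnic [5, Theorem 4.5] give a filter for Rényi differential privacy which drops individuals from a fixed data set. Their proof compares the active sets with and without one individual, and relies on a fully adaptive composition theorem proved with a supermartingale. Cookie Monster [12, Appendix D.1] proves an individual guarantee of pure differential privacy for advertising queries with Laplace noise. It uses two nested privacy games and conditions on the adversary's view. Ghazi et al. [6] analyse related systems using individual filters. Recently Liu et al. [8] combined such filters with target charging. They stress that deleting one record must not change whether another is active, which is also the point of Lemma 4.4.

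These works concern other models, and several give Rényi or approximate guarantees which we do not address. They do suggest a second proof of Theorem 4.2, and this is the fairest point of comparison. Even with the supermartingale replaced by a product of likelihood ratios, as pure privacy permits, that proof has four parts:

1. Recast the client and its stored tables as a sequence of mechanisms, and show that an individual's rows in each queried table do not depend on the other individuals, given earlier answers.
2. Use group privacy to obtain an individual privacy parameter for each mechanism.
3. Show that the two executions drop the same individuals, apart from $r$.
4. Prove and apply composition for adaptively chosen parameters.

Putting tables and budget in the same account makes parts 1 and 3 a single lemma, and replaying the run avoids the recasting. Charging by the row makes parts 2 and 4 a single argument from Definition 2.1. Individual privacy parameters, filters and conditional distributions never have to be defined.

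**Proof Ideas.** Inserting one record at a time is the standard proof of group privacy [3, Theorem 2.2]. We apply it across all the queries of a run at once. Fixing the output before comparing executions is also standard, and appears as the pointwise principle of Barthe et al. [1]. The picture of each individual keeping her own account is present in Feldman and Zrnic's remark that users can run their filters locally [5], and in the on-device budgets of [12]. Charging individuals separately and removing the exhausted ones is also used in the sparse vector algorithm of Kaplan, Mansour and Stemmer [7].

## 6. Conclusion

We have proved the privacy theorem for ProPer from its operational rules and the definition of differential privacy alone. The proof covers every client and every starting configuration of the model.

**On Union Preservation.** The proof uses just one property of transformations: an owner's new rows are computed from that owner's old rows. Let $G$ be any function from $k$ tables to a table with $G(\emptyset,\dots,\emptyset)=\emptyset$. We may add an assignment whose result $D$ is given by

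$$D[s]=G\bigl(E_s(tv_1),\dots,E_s(tv_k)\bigr)\quad\text{for every owner }s.$$

The condition on $G$ makes $D$ finite. The displayed formula is one more line in the table of Lemma 4.4, so Theorem 4.2 still holds. This allows joins, differences and duplicate elimination *within* one individual's data. A similar restriction on joins is used by Wilson et al. [13].

**On Limitations.** The argument says nothing about operations which combine the rows of different owners before a query, since these violate locality. Like the original theorem, it concerns the abstract model with pure differentially private primitives, and does not address side channels in an implementation.
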